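# Super Greedy Approximation with Incoherent Dictionaries in $L_p$

Claude

*Autonomous unpublished manuscript*

**Abstract**

Liu and Temlyakov proved that, for an $M$-coherent dictionary in a Hilbert space, selecting $s\le(2M)^{-1}$ elements per iteration makes the Orthogonal Greedy Algorithm $s$ times faster on the convex hull of the dictionary. We determine how far this speed-up extends to the Chebyshev version of the algorithm in real $L_p$, $1<p<\infty$. For every $p\ne2$ we construct a dictionary of coherence zero for which the worst-case error after $m$ iterations has the same order for all $s$. We then consider a stronger coherence parameter, which also reduces to the usual one in a Hilbert space. When this parameter vanishes and $m\ge s^{1/2}$, the worst-case speed-up has order $s$ for $p\le2$ and order $s^{2/p}$ for $p>2$, except for $p=4,6,8,\dots$, where it is bounded.

*Math Subject Classifications.* Primary: 41A65; secondary: 41A25, 41A46, 46B20.

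## 1 Introduction

The Orthogonal Super Greedy Algorithm (OSGA) of Liu and Temlyakov [4] selects $s$ dictionary elements before each orthogonal projection. For a sufficiently incoherent dictionary, $m$ of its iterations guarantee the same order of error as $sm$ iterations of the Orthogonal Greedy Algorithm. Later work in Hilbert spaces treats other greedy schemes [5], larger classes of elements [2], and dictionaries with the restricted isometry property [15].

Both ingredients of this result have counterparts in Banach spaces. The Orthogonal Greedy Algorithm becomes the Chebyshev Greedy Algorithm, whose rate of convergence is known in uniformly smooth spaces [12]. Coherence is defined through norming functionals [13], and small coherence still yields exact recovery and Lebesgue-type inequalities for a suitable greedy algorithm (see [11], [14]). One would therefore expect the speed-up to carry over. We are not aware of an earlier result that decides this.

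We show that it fails in every $L_p$ with $p\neq 2$, even at coherence zero. Near $p=2$, the space acts in the worst case as if it added $(p-2)^2$ to the coherence. A stronger assumption on pairs of dictionary elements restores a speed-up if and only if $p\notin\{4,6,8,\dots\}$.

The results are formulated in Section 2. Upper bounds are proved in Sections 3–4 and lower bounds in Section 5. Section 6 deals with other uniformly smooth spaces.

## 2 Chebyshev Super Greedy Algorithm

Let $X$ be an infinite-dimensional real Banach space with modulus of smoothness

$$\rho(u):=\sup_{\|x\|=\|y\|=1}\Big(\tfrac12(\|x+uy\|+\|x-uy\|)-1\Big).$$

We assume that $X$ is uniformly smooth, that is, $\rho(u)=o(u)$ as $u\to0$. Then each $x\ne0$ has a unique norming functional $F_x$, with $\|F_x\|=1$ and $F_x(x)=\|x\|$. A dictionary is a set $\mathcal D$ of unit vectors with dense span, and $A_1(\mathcal D)$ is the closed convex hull of $\{\pm g:g\in\mathcal D\}$. Following [13], the coherence of a system of unit vectors is

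$$M(\mathcal D):=\sup_{g,h\in\mathcal D,\ g\ne h}|F_g(h)|.$$

Let $s\in\mathbb N$ and $t\in(0,1]$. The Weak Chebyshev Super Greedy Algorithm combines the selection step of [4] with the approximation step of [12].

**WCSGA$(s,t)$.** Put $f_0:=f$. For $m=1,2,\dots$ do the following.

(1) Select a set $B_m\subset\mathcal D$ of $s$ elements such that

$$\min_{\varphi\in B_m}|F_{f_{m-1}}(\varphi)|\ge t\sup_{g\in\mathcal D\setminus B_m}|F_{f_{m-1}}(g)|.$$

(2) Let $G_m$ be a best approximant to $f$ from $\operatorname{span}(B_1\cup\dots\cup B_m)$.

(3) Put $f_m:=f-G_m$.

If a residual vanishes, all later residuals are set to zero. For $t=1$ we write CSGA$(s)$. In this case upper bounds refer to any realization that exists, and in all our examples a realization does exist. In a Hilbert space CSGA$(s)$ is OSGA$(s)$.

The next two theorems are from [4] and [12], respectively.

**Theorem 2.1.** *Let $X$ be a Hilbert space and $s\le(2M(\mathcal D))^{-1}$. For $f\in A_1(\mathcal D)$ the residuals of OSGA$(s)$ satisfy $\|f_m\|^2\le40.5(sm)^{-1}$.*

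**Theorem 2.2.** *Let $\rho(u)\le\gamma u^q$ with $1<q\le2$. For any dictionary and any $f\in A_1(\mathcal D)$ the residuals of CSGA$(1)$ satisfy $\|f_m\|\le C(q,\gamma)m^{1/q-1}$.*

For $L_p=L_p[0,1]$, $1<p<\infty$, we use the notation

$$q:=\min(p,2),\qquad r:=1-1/q,\qquad \beta:=\min(1/p,\,1-1/p).$$

In this space $\rho(u)\le\gamma u^q$, with $\gamma=1/p$ for $p\le2$ and $\gamma=(p-1)/2$ for $p\ge2$ (see [1], [14]). Thus one element per iteration gives the rate $m^{-r}$, and the analog of Theorem 2.1 would be the rate $(sm)^{-r}$. Our first result excludes any gain in order.

**Theorem 2.3.** *Let $1<p<\infty$, $p\ne2$. There is a dictionary $\mathcal D$ in $L_p$ with $M(\mathcal D)=0$ and the following property. For all $s,m\in\mathbb N$ there is $f\in A_1(\mathcal D)$ for which the first $m$ iterations of CSGA$(s)$ are uniquely determined and*

$$\|f_m\|\ge\tfrac1{32}\min(1,|p-2|)\,m^{-r}.$$

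To describe the transition at $p=2$, denote by $E_m(X,M,s)$ the supremum of $\|f_m\|$ over all dictionaries in $X$ with $M(\mathcal D)\le M$, all $f\in A_1(\mathcal D)$, and all realizations of CSGA$(s)$.

**Theorem 2.4.** *Let $1<p<\infty$, $0\le M<1$ and $s,m\in\mathbb N$. Put*

$$\Delta:=s^{-1/2}+M^{1/2}+\min(1,|p-2|).$$

*Then*

$$\tfrac1{96}\Delta\, m^{-r}\le E_m(L_p,M,s)\le16\sqrt p\,(\Delta+m^{-1})\,m^{-r}.$$

For bounded $p$ the two sides have the same order as soon as $m\ge1/\Delta$, in particular for $m\ge s^{1/2}$. So near $p=2$, increasing $s$ improves the order of the worst-case error only up to $s\asymp(M+(p-2)^2)^{-1}$.

The parameter $M(\mathcal D)$ records only the derivative of $\|g+\lambda h\|$ at $\lambda=0$. One may hope to repair Theorem 2.1 by using all $\lambda$. Define the *polarization coherence*

$$M^*(\mathcal D):=\sup_{g,h\in\mathcal D,\ g\ne h}\ \sup_{\lambda>0}\frac{\big|\|g+\lambda h\|^2-\|g-\lambda h\|^2\big|}{4\lambda}.$$

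Letting $\lambda\to0$ gives $M(\mathcal D)\le M^*(\mathcal D)$, and in a Hilbert space the two parameters are equal. The condition $M^*(\mathcal D)=0$ means that the elements are pairwise orthogonal in the sense of Roberts [8]. Define $E_m^*$ in the same way as $E_m$, with $M^*(\mathcal D)$ in place of $M(\mathcal D)$.

**Theorem 2.5.** *Let $1<p<\infty$, $0\le M<1$ and $s,m\in\mathbb N$. Put*

$$\Delta^*:=\begin{cases}(s^{-1}+M)^\beta,&p\notin\{4,6,8,\dots\},\\ 1,&p\in\{4,6,8,\dots\}.\end{cases}$$

*Then, with positive constants depending only on $p$,*

$$c(p)\Delta^*m^{-r}\le E_m^*(L_p,M,s)\le C(p)(\Delta^*+m^{-1})m^{-r}.$$

In particular, under the assumption $s\le(2M)^{-1}$ of Theorem 2.1, and for $m\ge s^{1/2}$, we have the following orders for fixed $p$.

| Exponent | $E_m$ | $E_m^*$ |
|---|---|---|
| $1<p<2$ | $m^{1/p-1}$ | $(sm)^{1/p-1}$ |
| $p=2$ | $(sm)^{-1/2}$ | $(sm)^{-1/2}$ |
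| $p>2$, not an even integer | $m^{-1/2}$ | $s^{-1/p}m^{-1/2}$ |
| $p=4,6,8,\dots$ | $m^{-1/2}$ | $m^{-1/2}$ |

The term $m^{-1}$ cannot simply be deleted from Theorem 2.5 (see Remark 5.2). We do not claim that it gives the right order for small $m$.

## 3 Rate of convergence

We use two standard facts (see [14, Chapter 6]). First, let $Y$ be a finite-dimensional subspace and $f\notin Y$. Then $G\in Y$ is a best approximant to $f$ if and only if $F_{f-G}$ vanishes on $Y$. Second, for $x\neq0$,

$$\|x+y\|\le\|x\|+F_x(y)+2\|x\|\rho(\|y\|/\|x\|).\tag{3.1}$$

The speed-up is governed by the quantity

$$d_s(\mathcal D):=\sup\Big\|\frac1s\sum_{i=1}^s\pm g_i\Big\|,$$

where the supremum is over all signs and all distinct $g_1,\dots,g_s\in\mathcal D$. Averaging over subsets shows that $d_s\le d_n\le1$ for $n\le s$.

**Theorem 3.1.** *Let $\rho(u)\le\gamma u^q$ with $1<q\le2$. For any dictionary $\mathcal D$ and any $f\in A_1(\mathcal D)$ the residuals of WCSGA$(s,t)$ satisfy*

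$$\|f_m\|\le8\gamma^{1/q}\Big(\frac{d_s(\mathcal D)}t+\frac2m\Big)m^{1/q-1}.$$

*Proof.* We adapt the argument of [12]. Put $a_k:=\|f_k\|$ and $q':=q/(q-1)$. The sequence $a_k$ is nonincreasing, and we may assume $a_m>0$. Let $\theta_k$ be the norm of the restriction of $F_{f_{k-1}}$ to $\operatorname{span}B_k$. By (3.1), for every $u\ge0$,

$$a_k\le a_{k-1}(1-u\theta_k+2\gamma u^q).$$

Choosing $u^{q-1}=\theta_k/(4\gamma)$ gives

$$a_k\le a_{k-1}(1-c\theta_k^{q'}),\qquad c:=\tfrac12(4\gamma)^{-1/(q-1)}.\tag{3.2}$$

Take a finite sum $h=\sum c_gg$ with $\sum|c_g|\le1$ and $\|f-h\|\le a_m/2$. Let $w_k$ be the sum of $|c_g|$ over those $g$ that are selected for the first time at iteration $k$.

The functional $F:=F_{f_{k-1}}$ vanishes on previously selected elements, and $|F(g)|\le\theta_k$ for $g\in B_k$. For any other $g\in\mathcal D$,

$$t|F(g)|\le\frac1s\sum_{\varphi\in B_k}|F(\varphi)|\le d_s\theta_k.$$

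Since $F(f)=a_{k-1}$, we obtain for $k\le m$

$$a_{k-1}/2\le F(h)\le\theta_k(w_k+d_s/t).$$

As $\sum w_k\le1$, at least $m/2$ indices $k\le m$ satisfy $w_k\le2/m$. For these indices $\theta_k\ge a_{k-1}/b$, where $b:=2(d_s/t+2/m)$, and (3.2) gives

$$a_k^{-q'}\ge a_{k-1}^{-q'}(1+c\theta_k^{q'})\ge a_{k-1}^{-q'}+cb^{-q'}.$$

Hence $a_m\le b(2/(cm))^{1/q'}=4\gamma^{1/q}b\,m^{-1/q'}$. $\square$

In $L_p$ we write $\Phi(a):=|a|^{p-1}\operatorname{sign}a$, so that $F_g(h)=\|g\|^{1-p}\int\Phi(g)h$.

**Lemma 3.1.** *For a dictionary in $L_p$ with $M(\mathcal D)\le M$ we have*

$$d_s(\mathcal D)\le(s^{-1}+M)^{1/2}+\kappa,\qquad\kappa:=\frac{|p-2|}{q-1}.$$

*Proof.* Let $|a|\ge|b|>0$ and $\tau:=|b/a|$. The mean value theorem, applied in the exponent, gives

$$|\Phi(a)b-\Phi(b)a|=|a|^p|\tau-\tau^{p-1}|\le|a|^p|p-2|\,\tau^{q-1}\ln(1/\tau)\le\frac\kappa e|a|^p.$$

By integration, $|F_g(h)-F_h(g)|\le2\kappa/e\le\kappa$ for all unit vectors $g,h$.

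Let $z=s^{-1}\sum\varphi_i\ne0$, where the $\varphi_i$ are distinct dictionary elements taken with arbitrary signs. Then $F_{\varphi_i}(z)\le s^{-1}+M$, and therefore

$$\|z\|=\frac1s\sum_{i=1}^sF_z(\varphi_i)\le\frac{s^{-1}+M}{\|z\|}+\kappa.$$

Solving this quadratic inequality proves the lemma. $\square$

Considering $p\ge3/2$ and $p<3/2$ separately, we see that $\min(1,\kappa)\le2\min(1,|p-2|)$. Since $d_s\le1$, Lemma 3.1 gives $d_s\le2\Delta$. Also $\gamma^{1/q}\le\sqrt p$. Thus Theorem 3.1 implies the upper bound in Theorem 2.4.

## 4 Polarization coherence

When $p$ is not an even integer, norms of linear combinations in $L_p$ carry much information about joint distributions. This is the principle behind the equimeasurability theorem of Plotkin and Rudin (see [10]). We use it quantitatively, through the classical inversion of convolution with $|\cos\theta|^p$.

**Lemma 4.1.** *Suppose that $p\in(1,\infty)$ is not an even integer. Let $\varphi_1,\dots,\varphi_n$ be unit vectors in $L_p$ with polarization coherence at most $M$, where $nM\le1$. Then*

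$$\Big\|\sum_{i=1}^n\varphi_i\Big\|\le C(p)\,n^{1-\beta}.$$

*Proof.* Constants $C$ depend only on $p$. Fix an odd $C^\infty$ function $\psi$, supported in $\{1\le|x|\le2\}$, with $\int_0^\infty\psi(1/\tau)\,d\tau=1$. Then

$$a=\int_0^\infty\psi(a/\tau)\,d\tau,\qquad a\in\mathbb R.\tag{4.1}$$

Define

$$K(a,b):=\int_0^\infty\psi(a/\tau)\psi(b/\tau)\tau^{p-1}\,d\tau.$$

This function is positively homogeneous of degree $p$, odd in each variable, and $C^\infty$ away from the origin. Hence $k(\theta):=K(\cos\theta,\sin\theta)$ is smooth and $\pi$-periodic. Write $k(\theta)=\sum_{l\in\mathbb Z}k_le^{2il\theta}$. The $k_l$ decay faster than any power of $|l|$.

The Fourier coefficients of $|\cos\theta|^p$ are

$$b_l:=\frac1\pi\int_0^\pi|\cos\theta|^pe^{-2il\theta}\,d\theta=\frac{\Gamma(p+1)}{2^p\,\Gamma(1+p/2+l)\,\Gamma(1+p/2-l)}.$$

Since $p/2$ is not an integer, none of them vanishes. The reflection formula and Stirling's formula give $|b_l|\asymp(1+|l|)^{-p-1}$. Thus $w(\alpha):=\sum_l(k_l/b_l)e^{2il\alpha}$ is continuous, and

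$$k(\theta)=\frac1\pi\int_0^\pi|\cos(\theta-\alpha)|^pw(\alpha)\,d\alpha.$$

By homogeneity and oddness in $b$,

$$K(a,b)=\frac1{2\pi}\int_0^\pi\big(|a\cos\alpha+b\sin\alpha|^p-|a\cos\alpha-b\sin\alpha|^p\big)w(\alpha)\,d\alpha.\tag{4.2}$$

For $i\ne j$ put $N_\pm:=\|\varphi_i\cos\alpha\pm\varphi_j\sin\alpha\|$. We have

$$|N_+^2-N_-^2|\le2M,\qquad N_++N_-\ge\sqrt2,\qquad N_\pm\le\sqrt2.$$

Consequently $|N_+^p-N_-^p|\le CM$, and (4.2) gives $|\int K(\varphi_i,\varphi_j)|\le CM$. Also $\int K(\varphi_i,\varphi_i)=K(1,1)$.

At each point of the underlying measure space define

$$S(\tau):=\sum_{i=1}^n\psi(\varphi_i/\tau),\qquad Q:=\int_0^\infty S(\tau)^2\tau^{p-1}\,d\tau=\sum_{i,j}K(\varphi_i,\varphi_j).$$

The preceding estimates and (4.1) give

$$\int Q\le C(n+n^2M)\le Cn,\qquad \sum_{i=1}^n\varphi_i=\int_0^\infty S(\tau)\,d\tau.\tag{4.3}$$

First, let $p<2$. Put $A:=\max_i|\varphi_i|$. Since $S(\tau)=0$ for $\tau>A$, the Cauchy–Schwarz inequality gives $|\sum\varphi_i|\le CQ^{1/2}A^{1-p/2}$. Therefore

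$$\Big|\sum\varphi_i\Big|^p\le CQ^{p/2}(A^p)^{1-p/2}\le C\Big(Q+\sum|\varphi_i|^p\Big).$$

By (4.3), $\|\sum\varphi_i\|^p\le Cn$.

Second, let $p>2$. Split the integral of $S$ at a point $T>0$. Using $|S|\le Cn$ on $(0,T)$ and the Cauchy–Schwarz inequality on $(T,\infty)$, we get

$$\Big|\sum\varphi_i\Big|\le CnT+CQ^{1/2}T^{1-p/2}.$$

Take $T=(Q/n^2)^{1/p}$, or let $T\to0$ if $Q=0$. This gives $|\sum\varphi_i|^p\le Cn^{p-2}Q$. By (4.3), $\|\sum\varphi_i\|^p\le Cn^{p-1}$. $\square$

Let $M^*(\mathcal D)\le M$, and put $n:=\min(s,\lfloor1/M\rfloor)$, with $n:=s$ if $M=0$. If $p$ is not an even integer, Lemma 4.1 gives

$$d_s\le d_n\le C(p)(s^{-1}+M)^\beta.$$

For $p=2$ this bound on $d_s$ follows from Lemma 3.1. For $p=4,6,\dots$ we use $d_s\le1$. In all cases Theorem 3.1 yields the upper bound in Theorem 2.5.

## 5 Lower bounds

We identify $L_p$ isometrically with $L_p$ of the product probability space $[0,1]^{\mathbb N}$ and write $\mathbb E$ for the integral. A function is *finitary* if it depends on finitely many coordinates. A *fresh* random variable is a function of one coordinate on which none of the functions already under consideration depends.

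We call a bounded random variable $\xi$ *balanced* if

$$\|\xi\|=1,\qquad\mathbb E\,\Phi(\xi)=0.$$

For $p\in\{4,6,\dots\}$ we call it *strongly balanced* if, in addition, $\mathbb E\xi^k=0$ for all odd $k$ with $3\le k\le p-1$. For $p\ne2$ a balanced variable can have nonzero mean. Opial [7] used this asymmetry of two-valued functions in his example on weak convergence in $L_p$.

**Lemma 5.1.** *For $p\ne2$ there is a two-valued balanced variable with*

$$|\mathbb E\xi|\ge\tfrac18\min(1,|p-2|).$$

*For $p\in\{4,6,\dots\}$ there is a strongly balanced variable with nonzero mean. Balanced and strongly balanced variables with arbitrarily small nonzero mean exist for the same respective values of $p$.*

*Proof.* Let $\zeta$ take the values $2$ and $-1$ with probabilities proportional to $1$ and $2^{p-1}$. Then $\xi:=\zeta/\|\zeta\|$ is balanced. Since $\|\zeta\|\le2$,

$$|\mathbb E\xi|\ge\frac{|2^{p-2}-1|}{1+2^{p-1}}.$$

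The right side is at least $(2-p)/6$ for $p<2$, at least $(p-2)(\ln2)/5$ for $2<p\le3$, and at least $1/5$ for $p\ge3$.

Now let $p=2n\ge4$. The Vandermonde system

$$\sum_{j=1}^na_jj=1,\qquad\sum_{j=1}^na_jj^k=0\quad(k=3,5,\dots,2n-1)$$

has a solution. Let $\zeta$ take the value $j\operatorname{sign}a_j$ with probability proportional to $|a_j|$. Then $\zeta/\|\zeta\|$ is strongly balanced and has nonzero mean.

Finally, multiplication by an independent $\pm1$-valued variable with mean $\eta$ preserves both properties and multiplies the mean by $\eta$. $\square$

Let $g,h$ be finitary unit vectors and let $\xi$ be a fresh balanced variable. By independence,

$$\|h\xi\|=1,\qquad F_{h\xi}(g)=0,\qquad F_g(h\xi)=F_g(h)\,\mathbb E\xi.\tag{5.1}$$

If $\xi$ is strongly balanced, the binomial formula gives

$$\|g+\lambda h\xi\|^p-\|g-\lambda h\xi\|^p=2p\lambda F_g(h\xi).\tag{5.2}$$

We work with systems $\mathcal S$ of unit vectors that have one of the following properties:

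- (a) $M^*(\mathcal S)\le M$, where $M\in(0,1)$ is given;
- (b) $M(\mathcal S)=0$, where $p\ne2$;
- (c) $M^*(\mathcal S)=0$, where $p\in\{4,6,\dots\}$.

The next lemma completes a finite example to a dictionary of the whole space without affecting the algorithm.

**Lemma 5.2.** *Let $\mathcal S$ be a finite system of finitary unit vectors with one of the properties (a)–(c). Let $x_1,\dots,x_m$ be nonzero finitary functions and let $\eta>0$. Then $\mathcal S$ is contained in a dictionary $\mathcal D$ with the same property such that*

$$|F_{x_k}(g)|\le\eta,\qquad g\in\mathcal D\setminus\mathcal S,\quad k=1,\dots,m.$$

*Proof.* Take a sequence of finitary functions $y_n$ that is dense in the unit sphere. At stage $n$ we add finitely many finitary elements to the current system $\mathcal S'$, preserving all requirements, so that $y_n$ is within $1/n$ of its span. The union of these systems is the required dictionary.

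In cases (b) and (c), put

$$y':=y_n-\sum_{g\in\mathcal S'}F_g(y_n)g.$$

If $y'=0$, add nothing. Otherwise $h:=y'/\|y'\|$ satisfies $F_g(h)=0$ for all $g\in\mathcal S'$. Add $h\xi_1,\dots,h\xi_N$, where the $\xi_i$ are fresh independent copies of a balanced variable $\xi$ with $0<|\mathbb E\xi|\le\eta$. In case (c) take $\xi$ strongly balanced.

By (5.1), the enlarged system has coherence zero and $|F_{x_k}(h\xi_i)|\le\eta$. In case (c), its polarization coherence is then zero by (5.2). The average of the new elements tends to $(\mathbb E\xi)h$ as $N\to\infty$, so a large $N$ suffices.

In case (a), note that the quotient defining $M^*$ is unchanged under $(g,h,\lambda)\mapsto(h,g,1/\lambda)$. So it is enough to consider $\lambda\le1$. With $J(x):=\|x\|F_x$ and $J(0):=0$, we have

$$\frac{\|g+\lambda h\|^2-\|g-\lambda h\|^2}{4\lambda}=\frac12\int_{-1}^1J(g+\tau\lambda h)(h)\,d\tau.$$

In a uniformly smooth space $J$ is uniformly continuous on bounded sets. Hence the polarization coherence of a pair of unit vectors is a uniformly continuous function of the pair.

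Let $\varepsilon_1,\dots,\varepsilon_N$ be fresh independent symmetric signs. The pairs $(g,\varepsilon_i)$ with $g\in\mathcal S'$, and $(\varepsilon_i,\varepsilon_j)$ with $i\ne j$, have polarization coherence zero. Also $F_{x_k}(\varepsilon_i)=0$. Therefore, for a small $\sigma>0$ independent of $N$, we may add the normalizations of $\varepsilon_i+\sigma y_n$. Their span contains $y_n+(\sigma N)^{-1}\sum\varepsilon_i$, which tends to $y_n$ as $N\to\infty$. $\square$

We also need a monotonicity observation. Let

$$y=h+z\sum_jc_jv_j,$$

where the sum is finite, $c_j>0$, the function $z\ge0$ is nonzero, and the $v_j$ are independent symmetric signs, independent of $(h,z)$. Then

$$F_y(v_j)>0,\qquad\text{and}\qquad F_y(v_j)>F_y(v_l)\ \text{ if }c_j>c_l.\tag{5.3}$$

Indeed, obtain $y'$ from $y$ by changing the sign of $v_j$, or by interchanging $v_j$ and $v_l$. Put $u:=v_j$ or $u:=v_j-v_l$, respectively. Then $y-y'$ is a positive multiple of $zu$. By symmetry and the strict monotonicity of $\Phi$,

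$$2\,\mathbb E\,\Phi(y)u=\mathbb E\,(\Phi(y)-\Phi(y'))u>0.$$

For a given $m$, we fix from now on numbers

$$\frac1{2m}\ge c_1>c_2>\dots>c_{2m}\ge\frac1{4m}.$$

**Lemma 5.3.** *Let $\xi_1,\dots,\xi_s$ be exchangeable finitary unit vectors with one of the properties (a)–(c), and suppose that $z:=s^{-1}\sum\xi_i\ne0$. For each $m$ there are a dictionary $\mathcal D$ with the same property and $f\in A_1(\mathcal D)$ such that the first $m$ iterations of CSGA$(s)$ are uniquely determined and*

$$\|f_m\|\ge\tfrac14\|z\|\,m^{-r}.$$

*Proof.* Take finitary $v_1,\dots,v_{2m}$ on coordinates not used by the $\xi_i$. For $p\ge2$ let them be independent symmetric signs. For $p<2$ let them be normalized indicators of disjoint sets. Put

$$V_j:=\{v_j\xi_i:1\le i\le s\},\qquad\mathcal S:=V_1\cup\dots\cup V_{2m}.$$

Two elements of different blocks have polarization coherence zero. Within a block, multiplication by $v_j$ is an isometry on the span of the $\xi_i$. So $\mathcal S$ has the required property.

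Define

$$y_k:=\sum_{j>k}c_jv_j,\qquad x_k:=zy_k,\qquad f:=x_0\in A_1(\mathcal S).$$

By exchangeability the numbers $F_z(\xi_i)$ are equal, and their average is $\|z\|$. By independence,

$$F_{x_k}(v_j\xi_i)=\|z\|F_{y_k}(v_j),\qquad 0\le k\le m.\tag{5.4}$$

For $j\le k$ this number is zero. For $j>k$ it is positive and strictly decreasing in $j$. This follows from (5.3) when $p\ge2$, and from $F_{y_k}(v_j)=(c_j/\|y_k\|)^{p-1}$ when $p<2$.

Apply Lemma 5.2 to $\mathcal S$ and $x_0,\dots,x_{m-1}$ with

$$\eta:=\tfrac12\min_{0\le k<m}F_{x_k}(v_{k+1}\xi_1).$$

If the current residual is $x_k$, $k<m$, the algorithm must select exactly $V_{k+1}$. The element $f-x_{k+1}$ lies in the span of $V_1,\dots,V_{k+1}$, and $F_{x_{k+1}}$ vanishes on that span by (5.4). Best approximants in $L_p$ are unique, so the next residual is $x_{k+1}$. By induction,

$$\|f_m\|=\|z\|\,\|y_m\|\ge\|z\|\Big(\sum_{j>m}c_j^q\Big)^{1/q}\ge\tfrac14\|z\|m^{-r}.\qquad\square$$

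**Proof of Theorem 2.3.** Let $\xi_1,\dots,\xi_s$ be independent copies of the two-valued variable from Lemma 5.1. By (5.1) they have coherence zero. However, for every $s$,

$$\|z\|\ge|\mathbb Ez|\ge\tfrac18\min(1,|p-2|).$$

Lemma 5.3 gives an example for each pair $(s,m)$.

To obtain one dictionary, split $[0,1]$ into countably many intervals indexed by $(s,m)$, and place an isometric copy of the corresponding example on each interval. The union is a dictionary of coherence zero. The norming functional of a residual annihilates all elements supported on other intervals, so the selections do not change. $\square$

With strongly balanced variables, (5.1) and (5.2) give property (c). The same proof then shows that

$$E_m^*(L_p,0,s)\ge c(p)m^{-1/2},\qquad p\in\{4,6,\dots\},\tag{5.5}$$

again with one dictionary for all $s$ and $m$.

It remains to show that the terms involving $M$ and $s$ are necessary.

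**Lemma 5.4.** *For $1<p<\infty$, $0<M<1$ and all $s,m$,*

$$E_m^*(L_p,M,s)\ge\tfrac1{16}M^\beta m^{-r}.$$

*Proof.* Put $\alpha:=2^{-p-2}M$. For $p<2$, let $\xi_i:=\alpha^{-1/p}\mathbf 1_{A_i}$, where the $A_i$ are independent events of probability $\alpha$. Then $\|z\|\ge\mathbb Ez=\alpha^\beta$.

For $p\ge2$, let $\xi_i:=\mathbf 1_A+\varepsilon_i\mathbf 1_{A^c}$, where $A$ has probability $\alpha$ and the $\varepsilon_i$ are fresh independent symmetric signs. Then $z=1$ on $A$, so again $\|z\|\ge\alpha^\beta$.

In both cases, for $i\ne j$ and $0<\lambda\le1$,

$$0\le\|\xi_i+\lambda\xi_j\|^p-\|\xi_i-\lambda\xi_j\|^p=\alpha\big((1+\lambda)^p-(1-\lambda)^p\big)\le p2^p\alpha\lambda.$$

Both $p$th powers lie in $[1-\alpha,2^p]\subset[1/2,2^p]$, where the derivative of $x^{2/p}$ is at most $16/p$. Hence the polarization coherence is at most $2^{p+2}\alpha=M$. Since $(p+2)\beta\le2$, we have $\alpha^\beta\ge M^\beta/4$. Now apply Lemma 5.3. $\square$

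**Lemma 5.5.** *For $1<p<\infty$ and all $s,m$,*

$$E_m^*(L_p,0,s)\ge\tfrac18s^{-\beta}m^{-r}.$$

*Proof.* Let $\mathcal W$ be the Walsh system on $[0,1]$, consisting of all finite products of the Rademacher functions $\varepsilon_1,\varepsilon_2,\dots$. The product of two distinct Walsh functions is a symmetric sign, so $M^*(\mathcal W)=0$. The Walsh coefficients of an integrable function tend to zero, so the selections below exist.

First, let $p<2$. Split $[0,1]$ into $2sm$ intervals and put a normalized copy of $\mathcal W$ on each. Let $f$ be the average of the normalized indicators of these intervals. Any $sm$-term approximant vanishes on at least $sm$ intervals. Its error is therefore at least $\frac12(sm)^{1/p-1}$.

Second, let $p\ge2$. We use $\mathcal W$ itself. Choose $n\ge0$ with $s\le2^n<2s$, and let $\mathcal W_n$ consist of the $2^n$ Walsh functions generated by $\varepsilon_1,\dots,\varepsilon_n$. Their average $z$ is the indicator of a set $A$ of measure $2^{-n}$. Put

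$$v_j:=\varepsilon_{n+j}\quad(1\le j\le2m),\qquad y_k:=\sum_{j>k}c_jv_j,\qquad f:=zy_0\in A_1(\mathcal W).$$

We claim that after $k\le m$ iterations no selected function contains a factor $v_j$ with $j>k$. Suppose that this holds for some $k<m$. Then $f_k=h+zy_k$, where $h$ does not depend on these $v_j$. For $j>k$ the function

$$D_j:=\tfrac12\big(\Phi(f_k)|_{v_j=1}-\Phi(f_k)|_{v_j=-1}\big)$$

is positive on $A$ and zero elsewhere. If $w\in\mathcal W$ does not contain $v_j$, then

$$|\mathbb E\,\Phi(f_k)v_jw|=|\mathbb E D_jw|\le\mathbb ED_j.$$

Equality holds exactly when $w$ is constant on $A$, that is, when $w\in\mathcal W_n$. By (5.3), $\mathbb ED_j$ is strictly decreasing in $j>k$.

Thus the $2^n\ge s$ functions in $v_{k+1}\mathcal W_n$ have strictly larger values of $|F_{f_k}|$ than all other Walsh functions containing some $v_j$ with $j>k$. None of the latter can be selected, which proves the claim for $k+1$.

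Finally, $f_m=h+zy_m$ has the same distribution as $h-zy_m$. By the triangle inequality,

$$\|f_m\|\ge\|zy_m\|\ge\tfrac14(2s)^{-1/p}m^{-1/2}.\qquad\square$$

**Proof of Theorems 2.4 and 2.5.** The upper bounds were proved in Sections 3 and 4. The lower bound in Theorem 2.5 follows from (5.5) and Lemmas 5.4 and 5.5.

Since $E_m\ge E_m^*$ and $\beta\le1/2$, these lemmas and Theorem 2.3 give

$$E_m(L_p,M,s)\ge\tfrac1{32}\max\big(s^{-1/2},M^{1/2},\min(1,|p-2|)\big)m^{-r}\ge\tfrac1{96}\Delta\, m^{-r}.\qquad\square$$

**Remark 5.1.** Multiply the elements of the dictionary behind (5.5) by independent symmetric signs on an additional probability space. No norm of a two-term combination changes. The new system is a 1-unconditional sequence in $L_p$, and Khintchine's inequality gives $d_s\le C(p)s^{-1/2}$. In its closed span, Theorem 3.1 gives the full rate $(sm)^{-1/2}$ for $m\ge s^{1/2}$. Thus, for $p=4,6,\dots$, two systems can have identical two-term norms while one has the full speed-up and the other has none.

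**Remark 5.2.** For $p\ne2$ the error of the first iteration need not tend to zero as $s\to\infty$, even for the Walsh system. Let $f:=\Phi^{-1}(1+\varepsilon_1+\varepsilon_2)$. Then $F_f(\varepsilon_1\varepsilon_2)=0$, so for any $s$ the first iteration may omit $\varepsilon_1\varepsilon_2$. In that case

$$\|f_1\|\ge|\mathbb Ef\varepsilon_1\varepsilon_2|=\tfrac14\big|3^{1/(p-1)}-3\big|>0.$$

A fixed multiple of $f$ belongs to $A_1(\mathcal W)$. Hence, when $p$ is not an even integer, the upper bound in Theorem 2.5 needs some term that does not vanish as $s\to\infty$.

## 6 Other Banach spaces

The construction behind Theorem 2.3 is finite-dimensional before completion, and all its selections are strict. It therefore survives small perturbations of the norm.

**Theorem 6.1.** *Let $X$ be separable and uniformly smooth, and let $p\in(1,\infty)$, $p\ne2$. Suppose that $X$ contains a $(1+\epsilon)$-isomorphic copy of $\ell_p^n$ for every $n$ and every $\epsilon>0$. Then for all $M\in(0,1)$ and $s,m\in\mathbb N$,*

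$$E_m(X,M,s)\ge\tfrac1{32}\min(1,|p-2|)\,m^{-r}.$$

*Proof.* Take $\mathcal S$ and $f$ from the proof of Lemma 5.3, built from independent copies of the two-valued variable of Lemma 5.1. They lie in a space $Y$ isometric to some $\ell_p^n$. Choose linear maps $T:Y\to X$ with

$$(1-\epsilon)\|y\|\le\|Ty\|\le\|y\|.$$

As $\epsilon\to0$, the gradients of the norms $\|T\cdot\|$ converge to the gradient of the norm of $Y$, locally uniformly away from zero. This holds for any pointwise convergent sequence of differentiable convex functions with differentiable limit [9, Theorem 25.7]. By compactness and uniqueness in $Y$, the best approximants to $f$ from each subspace $\operatorname{span}(V_1\cup\dots\cup V_k)$ converge as well.

Hence, for small $\epsilon$, the normalized images of $\mathcal S$ have coherence less than $M$, and the algorithm applied to $Tf$ selects the same blocks. The element $Tf$ belongs to the $A_1$ class of this system. Its error after $m$ iterations tends to that of Lemma 5.3.

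We complete the system as in case (a) of Lemma 5.2, now preserving the bound on $M(\mathcal D)$. In place of the fresh signs we choose unit vectors $e_1,e_2,\dots$ successively. We require

$$F_g(e_i)=F_{e_i}(g)=0$$

whenever $g$ is an element of the current finite system, one of the first $m$ residuals, an earlier $e_j$, or the sum $e_1+\dots+e_{i-1}$ (for $i>1$). These are finitely many odd continuous conditions on $e_i$, so the Borsuk–Ulam theorem provides a solution.

By (3.1), the numbers $a_i:=\|e_1+\dots+e_i\|$ satisfy $a_i\le a_{i-1}+2a_{i-1}\rho(1/a_{i-1})$. Uniform smoothness then gives $a_N=o(N)$. So we can add the normalizations of $e_i+\sigma y_n$, $i\le N$, taking first $\sigma$ small and then $N$ large, exactly as before. Letting $\epsilon\to0$ completes the proof. $\square$

A uniformly smooth space has finite cotype. By the theorems of Maurey–Pisier [6] and Krivine [3], it contains almost isometric copies of $\ell_p^n$ for all $n$, where $p$ is the infimum of its cotypes. Theorems 3.1 and 6.1 therefore give the following.

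**Corollary 6.1.** *Let $X$ be separable with $\rho(u)\le\gamma u^2$, and suppose that $X$ fails to have cotype $2+\epsilon$ for some $\epsilon>0$. Then*

$$E_m(X,M,s)\asymp m^{-1/2},$$

*with constants independent of $m$, $s$ and $M\in(0,1)$.*
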